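# Optimal Dilution of the Age-Structured Chemostat Can Be Neither Constant nor Periodic

Claude

*Autonomous unpublished manuscript*

## Abstract

We maximize the long-run productivity of the age-structured chemostat with substrate dynamics over all non-negative, locally bounded dilution rates, assuming constant yield. In the classical chemostat without mortality, an equilibrium is optimal. We prove that every such chemostat can be perturbed arbitrarily little, in the $C^1$ norm for the growth function and in the sup norm for the birth modulus, so that the optimum is attained from every initial state but by no periodic input. Periodic solutions approach the optimum, so the optimal periodic control problem has no solution. Two further results leave the growth function $\mu$ unperturbed and cover the Monod and Haldane laws. If $1/\mu$ is convex and net fertility does not increase with age, no input beats the best equilibrium. If $\mu\in C^2$, $\mu'(0)>0$, there is no mortality, and fertility switches on after a long maturation period, a periodic solution does.

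## 1. Introduction

The operator of a chemostat chooses the dilution rate so as to convert as much substrate as possible. For the classical model without mortality, the best long-run policy is an equilibrium. For other models and criteria periodic operation can do better, and this has been studied for decades (see [1], [6], [8]). For planar control systems, under compactness assumptions, nothing beyond periodic operation is needed [4].

The age-structured chemostat of Toth and Kot [18] was shown by Karafyllis, Theodosis and Krstic [12] to be a well-posed control system, and optimal control is one of the directions proposed in [12]. Stability under constant inputs is treated in [13], and stabilization of a three-state reduction in [11]. For the model without substrate, [16] designs controllers that track periodic references, partly because periodic operation may raise the yield. Related problems are periodic fishing [7] and minimum-time selection in a trait-structured chemostat [3]. To our knowledge, the long-run optimal control of the model in [12] has not been studied.

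We ask whether constant or periodic operation suffices for this model. Assuming constant yield throughout, we obtain three answers.

1) In general neither suffices. Arbitrarily close to every classical chemostat without mortality there is an age-structured one in which optimal inputs exist, but every periodic input is strictly suboptimal (Theorem 1). This is the main result. These models are constructed, their parameters are not explicit, and their gain over the best equilibrium is small.

2) Equilibria suffice if $1/\mu$ is convex and net fertility is non-increasing in age (Theorem 2).

3) Equilibria do not suffice in a mortality-free model with a long maturation period, even for exact Monod or Haldane kinetics (Theorem 3).

Aperiodic optimizers are known in other settings, and we borrow from them. The non-crossing property of optimal trajectories follows the idea of Mather's graph theorem [15]. The finiteness conjecture for matrix products was disproved in [10], and our final covering argument is that of [9]. The use of a three-wave resonance comes from the Landau theory of crystals and quasicrystals [2], [14]. These results do not apply directly here: the chemostat is autonomous, it has one sign-constrained input, and its payoff is prescribed.

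Section 2 sets up the problem and Section 3 states the results. They are proved in Section 4, with two lemmas deferred to the Appendix. Section 5 lists open questions.

**Notation**

* $\mathbb R_+=[0,+\infty)$ and $f[t]=f(t,\cdot)$. The norms of $L^1$ and $L^\infty$ are $\|\cdot\|_1$ and $\|\cdot\|_\infty$.
* On $\mathbb C^3$ we use the real inner product $\langle\xi,\eta\rangle=\sum_j\operatorname{Re}(\bar\xi_j\eta_j)$. We set $\mathbf 1=(1,1,1)$ and $\sigma(\xi)=\langle\mathbf 1,\xi\rangle$.
* For $\varphi\in(\mathbb R/2\pi\mathbb Z)^2$ we set $R_\varphi=\operatorname{diag}(e^{i\varphi_1},e^{i\varphi_2},e^{i(\varphi_1+\varphi_2)})$. The mean over $\varphi$ is written $\operatorname{avg}$, and $\mathbb T$ is the two-dimensional torus of all points $R_\varphi\mathbf 1$.

## 2. The Age-Structured Chemostat Model

The model is

$$\frac{\partial f}{\partial t}+\frac{\partial f}{\partial a}=-(\beta(a)+D(t))f,\tag{2.1}$$

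$$f(t,0)=\mu(S(t))\int_0^{+\infty}k(a)f(t,a)\,da,\tag{2.2}$$

$$\dot S=D(t)(S_{in}-S)-\mu(S)\int_0^{+\infty}q(a)f(t,a)\,da.\tag{2.3}$$

Here $f$ is the age distribution, $S$ the substrate concentration and $D\in L^\infty_{loc}(\mathbb R_+;\mathbb R_+)$ the input. The functions $\beta,k,q$ are continuous, bounded and non-negative, with $k,q\not\equiv0$. The growth function is *admissible*: $\mu\in C^1(\mathbb R_+)$ is bounded, $\mu(0)=0$, and $\mu(S)>0$ for $S>0$. The state space $X$ consists of the pairs $(f,S)$ that satisfy (2.2), where $S\in(0,S_{in})$ and $f$ is positive, continuous, integrable and tends to zero at infinity.

By [12, Theorem 1, Corollary 1, Lemma 1], every initial state in $X$ and every input give a unique global weak solution in $X$, and $f$ is obtained by integrating (2.1) along characteristics.

We assume **constant yield**, meaning that $q$ is proportional to $k$. After rescaling $f$, this reads $q=k$. The *classical chemostat* is the case $\beta\equiv0$, $k\equiv1$.

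**Definition 1:** *The production and the productivity of a solution are*

$$P_T=\int_0^TD(t)(S_{in}-S(t))\,dt,\qquad J=\limsup_{T\to+\infty}\frac{P_T}{T}.$$

*We write $J_{eq}$ for the supremum of $J$ over equilibria in $X$, with $J_{eq}=0$ if there is none.*

When $\beta\equiv0$, $P_T$ differs by a bounded amount from the harvested biomass $\int_0^TD\|f[t]\|_1dt$. Define the net fertility and its Laplace transform by

$$\tilde k(a)=k(a)e^{-\int_0^a\beta},\qquad K(s)=\int_0^{+\infty}\tilde k(a)e^{-sa}da.$$

A level $S\in(0,S_{in})$ gives an equilibrium for $D\equiv\lambda>0$ exactly when $\mu(S)K(\lambda)=1$.

Put $w=S_{in}-S$ and $W=w\exp(\int_0^tD)$. Then $\dot W=f(t,0)\exp(\int_0^tD)$, and therefore

$$\dot W(t)=\mu(S(t))\Big(b_0(t)+\int_0^t\tilde k(a)\dot W(t-a)\,da\Big),\tag{2.4}$$

$$P_T=\int_0^Tw\,\frac{\dot W}{W}\,dt+w(0)-w(T).\tag{2.5}$$

The contribution $b_0$ of the initial population is independent of $D$ and satisfies $0\le b_0\le\|k\|_\infty\|f[0]\|_1$.

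**Remark 1:** These relations can be inverted. For a prescribed Lipschitz path $w$ in $(0,S_{in})$ with the correct initial value, (2.4) is a linear Volterra equation for $\dot W$. The path is produced by the input

$$D=\dot W/W-\dot w/w,\tag{2.6}$$

provided that this expression is non-negative.

Similarly, let $\beta\equiv0$. Let $W>0$ be defined on $\mathbb R$ with $\dot W/W$ continuous and positive, and let $\dot W/W$ and $w$ have a common period. If $\dot W(t)=\mu(S_{in}-w(t))\int_0^{+\infty}k(a)\dot W(t-a)da$ and (2.6) is non-negative, then $f(t,a)=w(t)\dot W(t-a)/W(t)$ defines a periodic solution in $X$.

## 3. Main Results

In the classical chemostat $J\le\max_S\mu(S)(S_{in}-S)=J_{eq}$ for every input, as (4.12) below shows. An arbitrarily weak dependence on age can change this completely.

**Theorem 1:** *Let $S_{in}>0$, an admissible growth function $\mu_0$ and $\varepsilon>0$ be given. There exist an admissible $\mu$ and a positive function*

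$$k(a)=1+\sum_{j=1}^3(A_j\cos\omega_ja+B_j\sin\omega_ja),$$

*with $\|\mu-\mu_0\|_{C^1([0,S_{in}])}\le\varepsilon$ and $\|k-1\|_\infty\le\varepsilon$, and a number $J^*>0$, such that the model with $\beta\equiv0$ and $q=k$ has the following properties.*

*(a) For every initial state in $X$ there is a constant $C$ such that $P_T\le J^*T+C$ for all inputs and all $T\ge0$, while some bounded, positive input gives $P_T\ge J^*T-C$ for all $T\geq 0$.*

*(b) For every initial state in $X$ and every periodic input, constant inputs included, $J<J^*$.*

*(c) There are periodic solutions whose productivity is arbitrarily close to $J^*$.*

Since the initial state in (b) is arbitrary, eventually periodic inputs are suboptimal too. Parts (b) and (c) give the following.

**Corollary 1:** *In the models of Theorem 1, every periodic solution is beaten by another one. Thus the optimal periodic control problem with free period has no solution.*

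The next two theorems do not perturb $\mu$. Their assumptions on $\mu$ hold for the Monod and Haldane laws.

**Theorem 2:** *Let $q=k$. If $\tilde k$ is non-increasing and $1/\mu$ is convex on $(0,S_{in}]$, then $J\le J_{eq}$ for every initial state and every input.*

**Theorem 3:** *Let $\mu\in C^2(\mathbb R_+)$ be admissible with $\mu'(0)>0$. Let $\beta\equiv0$ and $q(a)=k(a)=\min(1,\max(0,a-\tau))$. For all sufficiently large $\tau$, some periodic solution has $J>J_{eq}$.*

## 4. Proofs

We first study an auxiliary problem in $\mathbb C^3$ whose optimal trajectories wind around a torus without crossing. We then prove Theorems 2 and 3. Last, we obtain Theorem 1 by realizing the auxiliary problem inside a chemostat. Two lemmas, proved in the Appendix, supply the nonlinearities.

**Lemma 1:** *There exist a smooth $G:\mathbb R\to\mathbb R$ with $G''\ge1/20$ and a constant $M\ge10$ such that $|G'(s)|\le M/2$ for $|s|\le7M$, and such that*

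$$\Phi(z):=\operatorname{avg}G(\sigma(R_\varphi z))-|z|^2/4\tag{4.1}$$

*attains its maximum over $\mathbb C^3$ exactly on $\mathbb T$. At each point of $\mathbb T$, the kernel of the Hessian of $\Phi$ is the tangent plane of $\mathbb T$.*

Fix $G$ and $M$, and let $V$ be the Legendre transform of $G$. It is smooth on $\mathbb R$, with $V''>0$, $V'=(G')^{-1}$ and $G(s)=sG'(s)-V(G'(s))$.

**Lemma 2:** *Let $\mu_0$ be admissible, and suppose that the maximum of $w\mu_0(S_{in}-w)$ on $[0,S_{in}]$ equals $1$ and is attained at $w=1$. For every $\varepsilon>0$ there is $c>0$ with the following property. For all small $\delta>0$ there exist an admissible $\mu$ with $\|\mu-\mu_0\|_{C^1([0,S_{in}])}\le\varepsilon$ and a closed interval $I$ with $1\in I\subset[1-M\delta,1+M\delta]$, such that the functions*

$$m(w)=\mu(S_{in}-w),\qquad v(w)=\frac{m(w)-1}{\delta},\qquad U(w)=1-(w-3\delta^2)m(w)$$

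*satisfy:*

*i) on $I$, $-2\le m'\le-1/2$, $|v|\le M-1$ and $U\ge\delta^4V(v)$;*

*ii) $v$ takes each value in $[-M/2-1,M/2+1]$ at a point of $I$ where $U=\delta^4V(v)$;*

*iii) on $[0,S_{in}]\setminus I$, $U\ge c\delta(1+|v|)$.*

The auxiliary problem depends on an integer $n\ge1$, on $\alpha\in[0,1]$ and on a small $\delta>0$. Let

$$\omega_1=n,\qquad\omega_2=\sqrt2\,n+\alpha,\qquad\omega_3=\omega_1+\omega_2,\qquad\Omega=\operatorname{diag}(\omega_1,\omega_2,\omega_3),$$

so that $e^{i\Omega t}=R_{(\omega_1t,\omega_2t)}$. A *trajectory* is a solution of

$$\dot\xi=F(\xi,\nu):=(i\Omega-1-\delta\nu)\xi+\nu\mathbf 1\tag{4.2}$$

in $Q=\{\xi:\max_j|\xi_j|\le M+1\}$, with a measurable control $\nu(t)\in[-M,M]$. The set $Q$ is positively invariant for small $\delta$. The running payoff is

$$\ell(\xi,\nu)=\nu\sigma(\xi)-Z(\xi)\,V\Big(\frac{1+\delta\nu-Z(\xi)}{\delta Z(\xi)}\Big),\qquad Z(\xi)=1-3\delta^2-\delta^3\sigma\big((1-i\Omega)\xi\big).\tag{4.3}$$

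**Theorem 4:** *There is an $n$ such that the following holds for all small $\delta>0$. For every $\alpha\in[0,1]$ there exist $\ell^*\in\mathbb R$, with $|\ell^*|\le\max|\ell|$, and a Lipschitz function $h:Q\to\mathbb R$ such that every trajectory satisfies*

$$h(\xi(t_1))\ge\int_{t_1}^{t_2}\big(\ell(\xi,\nu)-\ell^*\big)dt+h(\xi(t_2))\qquad\text{for all }t_1\le t_2.\tag{4.4}$$

*Call a trajectory optimal if equality always holds in (4.4). Then:*

*(a) There is an optimal trajectory on $\mathbb R_+$ with $|\nu|\le(M+1)/2$ and with $|\dot\nu|$ bounded independently of $\delta$ and $\alpha$.*

*(b) For uncountably many $\alpha\in[0,1]$, no periodic trajectory is optimal.*

**Proof:** Write $\ell=\nu\sigma(\xi)-V(\nu)+r(\xi,\nu)$, and put

$$\kappa=\delta+\max_\alpha\|r\|_{C^2(Q\times[-M,M])}.$$

By (4.3), $\kappa\to0$ as $\delta\to0$ with $n$ fixed. It therefore suffices to prove the assertions for all large $n$ and all $\kappa$ below a threshold independent of $n$. In this proof, the constants in $O(\cdot)$ depend only on $G$ and $M$.

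<u>Fact 1:</u> There exist $\ell^*$ and $h$ as in (4.4), with $h(0)=0$ and Lipschitz constant $O(1)$. An optimal trajectory on $\mathbb R_+$ starts from each point of $Q$. The number $\ell^*$ is continuous in $\alpha$.

Proof of Fact 1: We use the vanishing discount method (see [5]). The difference of two trajectories with the same control satisfies

$$\Delta\xi(t)=\exp\Big(\int_0^t(i\Omega-1-\delta\nu)\,ds\Big)\Delta\xi(0),\qquad|\Delta\xi(t)|\le e^{-t/2}|\Delta\xi(0)|.\tag{4.5}$$

Hence the value functions $h_\lambda=\sup_\nu\int_0^{+\infty}e^{-\lambda t}\ell\,dt$ have Lipschitz constant $O(1)$, and $|\lambda h_\lambda|\le\max|\ell|$. Along a sequence $\lambda\to0$ we have $\lambda h_\lambda(0)\to\ell^*$ and $h_\lambda-h_\lambda(0)\to h$ uniformly. In the limit, the dynamic programming principle becomes

$$h(\xi(0))=\sup_\nu\Big(\int_0^T(\ell-\ell^*)dt+h(\xi(T))\Big)\qquad\text{for all }T>0.$$

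The supremum is attained, because $F$ is affine in $\nu$ and $\ell$ is concave in $\nu$ for small $\kappa$. Concatenating maximizers gives an optimal trajectory.

It also follows that $\ell^*=\lim_{T\to\infty}T^{-1}\max_\nu\int_0^T\ell\,dt$. With the same control and initial point, the trajectories for $\alpha$ and $\alpha'$ differ by $O(|\alpha-\alpha'|)$ uniformly in time. Since $\ell$ is continuous in $\alpha$, so is $\ell^*$.

<u>Fact 2:</u> For an optimal trajectory on an interval unbounded above, let $\eta$ be the bounded solution of

$$\dot\eta=(i\Omega+1+\delta\nu)\eta-\nabla_\xi\ell(\xi,\nu),\tag{4.6}$$

and put $z=\xi+\eta$, $y=\eta-\xi$. Then $\eta\in Q$ and, almost everywhere,

$$\nu=G'(\sigma(z))+E_0,\qquad\dot z=i\Omega z+y+E_1,\qquad\dot y=i\Omega y+z-2G'(\sigma(z))\mathbf 1+E_2,\tag{4.7}$$

where the $E_j$ are functions of $(\xi,\eta)\in Q\times Q$ with $C^1$ norm $O(\kappa)$. Any two points $(z,y)$, $(\tilde z,\tilde y)$ on such trajectories satisfy

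$$|y-\tilde y|\le2|z-\tilde z|.\tag{4.8}$$

Proof of Fact 2: We have

$$\eta(t)=\int_t^{+\infty}\exp\Big(-\int_t^s(i\Omega+1+\delta\nu)\Big)\nabla_\xi\ell\,ds,\qquad\nabla_\xi\ell=\nu\mathbf 1+O(\kappa).$$

Thus $|\eta_j|\le M+O(\kappa)$.

At time $t$, start a second trajectory from any $\zeta\in Q$ with the same control. Subtract the equality (4.4) for the optimal trajectory from the inequality (4.4) for the second one, and let $t_2\to+\infty$. Taylor's formula and (4.5) give

$$h(\zeta)\ge h(\xi(t))+\langle\eta(t),\zeta-\xi(t)\rangle-O(\kappa)|\zeta-\xi(t)|^2.\tag{4.9}$$

Next, apply a constant control $\nu'$ from $\xi(t)$ for a short time. By (4.4) and (4.9),

$$\ell(\xi,\nu')+\langle\eta,F(\xi,\nu')\rangle\le\ell^*.$$

Taking $\zeta=\xi(t-s)$ in (4.9) and letting $s\downarrow0$ gives the opposite inequality for $\nu'=\nu(t)$, at almost every $t$. So $\nu(t)$ maximizes over $[-M,M]$ the strongly concave function

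$$\nu'\mapsto\nu'\sigma(z)-V(\nu')+r(\xi,\nu')-\delta\nu'\langle\eta,\xi\rangle .$$

Since $|\sigma(z)|\le6M+6\le7M$, Lemma 1 gives $|G'(\sigma(z))|\le M/2$. The maximizer is therefore interior, and the implicit function theorem gives the first equation of (4.7). The other two follow from (4.2) and (4.6).

Finally, write (4.9) for each of the two points, with $\zeta$ taken from the other one, and add. This yields

$$|\Delta z|^2-|\Delta y|^2=4\langle\Delta\xi,\Delta\eta\rangle\ge-O(\kappa)\big(|\Delta z|^2+|\Delta y|^2\big),$$

which implies (4.8).

Facts 1 and 2 prove (a). In Facts 3 and 4 we consider an arbitrary sequence of problems with $n\to\infty$ and $\kappa\to0$, and we pass to subsequences without comment. If $\Psi$ is continuous and the continuous curves $Y_n$ converge uniformly to $Y$ on $[t_1,t_2]$, then

$$\int_{t_1}^{t_2}\Psi(e^{i\Omega t},Y_n(t))\,dt\to\int_{t_1}^{t_2}\operatorname{avg}\Psi(R_\varphi,Y(t))\,dt.\tag{4.10}$$

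Indeed, $|l_1\omega_1+l_2\omega_2|\to\infty$ for every integer pair $(l_1,l_2)\ne0$. The Riemann–Lebesgue lemma gives (4.10) for trigonometric polynomials in $\varphi$, and uniform approximation gives the general case.

<u>Fact 3:</u> Along such a sequence, $\operatorname{dist}(z(t),\mathbb T)+|y(t)|\to0$, uniformly in $t$ and over all optimal trajectories defined on $\mathbb R$.

Proof of Fact 3: By time translation, it suffices to take one such trajectory for each problem and to consider $t=0$. By (4.7) and (4.10), $(e^{-i\Omega t}z,e^{-i\Omega t}y)$ converges locally uniformly to a bounded curve $(A,\dot A)$ with $\ddot A=-2\nabla\Phi(A)$. Also $h\to h_\infty$ uniformly and $\ell^*\to\ell_\infty$.

The function $h_\infty$ is invariant under every $R_\varphi$. Indeed, (4.10) provides positive times $s_n\to0$ with $e^{i\Omega s_n}\to R_\varphi$. Applying (4.4) on $[0,s_n]$ with $\nu=0$ gives $h_\infty(\xi)\ge h_\infty(R_\varphi\xi)$, and the $R_\varphi$ form a group.

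We next show that $\ell_\infty\ge\max\Phi$. The equation $\nabla\Phi(\mathbf 1)=0$ reads $\operatorname{avg}G'(\sigma(R_\varphi\mathbf 1))R_\varphi^{-1}\mathbf 1=\mathbf 1/2$. Use the test control $\nu=G'(\sigma(e^{i\Omega t}\mathbf 1))$ from the point $\mathbf 1/2$. By (4.10), the resulting trajectory satisfies $e^{-i\Omega t}\xi(t)\to\mathbf 1/2$, and

$$\int_0^1\ell\,dt\to\operatorname{avg}G(\sigma(R_\varphi\mathbf 1))-\tfrac34=\Phi(\mathbf 1).$$

The claim follows from (4.4) and the invariance of $h_\infty$.

Along an optimal trajectory, (4.6) and (4.7) give

$$\ell=G(\sigma(z))-\nu\sigma(\eta)+O(\kappa)=G(\sigma(z))-\frac{|z|^2+|y|^2}{4}+\frac{d}{dt}\Big(\frac{|z+y|^2}{8}-\frac{|z|^2}{4}\Big)+O(\kappa).$$

In the limit, equality in (4.4) becomes

$$\int_{t_1}^{t_2}\Big(\frac{|\dot A|^2}{4}+\ell_\infty-\Phi(A)\Big)dt=\Big[h_\infty\Big(\frac{A-\dot A}{2}\Big)+\frac{|A+\dot A|^2}{8}-\frac{|A|^2}{4}\Big]_{t_1}^{t_2}.$$

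The integrand is non-negative and the right side is bounded. So the integrand tends to zero along some sequences $t_1\to-\infty$ and $t_2\to+\infty$. Along them $(A,\dot A)$ approaches $\mathbb T\times\{0\}$, where the bracketed function is constant. Hence the integrand vanishes identically, which gives $A(0)\in\mathbb T$ and $\dot A(0)=0$.

<u>Fact 4:</u> For large $n$ and small $\kappa$, two optimal trajectories on $\mathbb R$ with the same phases $(\arg z_1,\arg z_2)$ at $t=0$ coincide.

Proof of Fact 4: Otherwise there is a sequence of counterexamples $(z,y)$, $(\tilde z,\tilde y)$. By (4.8), $\Delta z=z-\tilde z$ is not identically zero. Fix $b>0$ such that $b^2$ is smaller than all non-zero eigenvalues of $-2\nabla^2\Phi$ on $\mathbb T$. Let $t_n$ maximize $e^{-b|t|}|\Delta z(t)|$ over $\mathbb R$, and put $d_n=|\Delta z(t_n)|>0$. Then

$$|\Delta z(t_n+t)|\le d_n\,e^{b(|t_n+t|-|t_n|)}\le d_ne^{b|t|}.\tag{4.11}$$

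We claim that $d_n\to0$. By (4.7) and Fact 3, the Lipschitz constant of $t\mapsto|\Delta z(t)|$ tends to zero. Also $\Delta z(0)\to0$, because the two phases parametrize $\mathbb T$. This proves the claim if $t_n$ is bounded. If $|t_n|\to\infty$, then (4.11) with $t=-\operatorname{sign}t_n$ gives $d_n\le e^{-b}d_n+o(1)$, and the claim follows again.

Consequently $e^{-i\Omega t}z(t_n+t)$ and $e^{-i\Omega t}\tilde z(t_n+t)$ converge locally uniformly to the same constant $A\in\mathbb T$. Subtract the two copies of (4.7) and divide by $d_n$. By (4.8), (4.10) and (4.11), the functions $e^{-i\Omega t}\Delta z(t_n+t)/d_n$ and $e^{-i\Omega t}\Delta y(t_n+t)/d_n$ converge locally uniformly to $Y$ and $\dot Y$, where

$$\ddot Y=-2\nabla^2\Phi(A)Y,\qquad|Y(0)|=1,\qquad|Y(t)|\le e^{b|t|},\qquad|\dot Y|\le2|Y|.$$

By Lemma 1 and the choice of $b$, the function $Y$ is affine in $t$ and takes values in the tangent plane of $\mathbb T$ at $A$.

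If $t_n\to\pm\infty$, then (4.11) gives $|Y(t)|\le e^{\pm bt}$ on $\mathbb R$, so $Y\equiv0$. If $t_n\to\bar t\in\mathbb R$, equality of the phases gives $\operatorname{Im}(\bar A_jY_j(-\bar t))=0$ for $j=1,2$. A tangent vector with this property is zero. Then $\dot Y(-\bar t)=0$ as well, and again $Y\equiv0$. Both cases contradict $|Y(0)|=1$.

<u>Fact 5:</u> Assertion (b) holds.

Proof of Fact 5: Fix $n$ large and $\delta$ small so that, for all $\alpha$, Fact 4 holds and optimal trajectories on $\mathbb R$ satisfy

$$|z_j|\ge\tfrac12,\qquad\Big|\frac{d}{dt}\arg z_j-\omega_j\Big|\le\frac1{10}.$$

This is possible by (4.7) and Fact 3.

By (4.4), a periodic trajectory is optimal exactly when its mean payoff is $\ell^*$. In that case $\eta$ is periodic too. Over one minimal period of $(z,y)$, the phases trace a closed curve on the two-torus, and this curve is simple by Fact 4. Its winding numbers $l_1,l_2$ are therefore coprime positive integers, and the period lies between $2\pi l_1/(n+\frac1{10})$ and $2\pi l_1/(n-\frac1{10})$.

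Let $\Lambda(l_1,l_2)$ be the set of $\alpha\in[0,1]$ that admit an optimal periodic trajectory with these winding numbers. These sets have three properties.

* They are closed. The periods are bounded, and both $\ell^*$ and the system (4.7) are continuous in $\alpha$. A limit of optimal periodic trajectories is thus optimal and has the same winding numbers.
* They are disjoint. Closed curves on the torus with non-proportional winding vectors intersect, and Fact 4 would then make the two orbits equal.
* None contains both $0$ and $1$. For $\alpha=0$ we have $l_2/l_1\le(\sqrt2n+0.1)/(n-0.1)$. For $\alpha=1$ we have $l_2/l_1\ge(\sqrt2n+0.9)/(n+0.1)$, which is larger.

Sierpiński's theorem [17] states that $[0,1]$ is not a union of countably many pairwise disjoint, closed, proper subsets. Since single points are closed, uncountably many $\alpha$ lie in none of the sets $\Lambda(l_1,l_2)$. ◁

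**Proof of Theorem 2:** Let $\theta(t)=\ln(W(t)/W(0))$ for $t\ge0$, and $\theta(t)=0$ for $t<0$. By (2.4), $\dot\theta$ is positive and bounded on $\mathbb R_+$. Put $\bar S_T=\theta(T)^{-1}\int_0^TS\dot\theta\,dt$. We may assume that $J>0$. By (2.5) there is a sequence $T\to+\infty$ along which

$$\theta(T)/T\to\lambda>0,\qquad\bar S_T\to\bar S<S_{in},\qquad J=\lambda(S_{in}-\bar S).$$

Write $\tilde k(a)=\gamma((a,+\infty])$, where $\gamma$ is a finite measure on $(0,+\infty]$. Jensen's inequality and (2.4) give

$$\frac{\theta(T)}{\mu(\bar S_T)}\le\int_0^T\frac{\dot\theta}{\mu(S)}dt=\int_0^T\frac{b_0}{W}dt+\int\!\!\int_0^T\big(1-e^{-(\theta(t)-\theta(t-a))}\big)dt\,\gamma(da).$$

The first term on the right is $o(T)$, because $W\to+\infty$. Since $\int_0^T(\theta(t)-\theta(t-a))dt\le a\theta(T)$, Jensen's inequality bounds the second term by

$$T\int\big(1-e^{-a\theta(T)/T}\big)\gamma(da)=\theta(T)K(\theta(T)/T).$$

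Hence $\mu(\bar S)K(\lambda)\ge1$. As $\mu(0)=0$, some $S_e\in(0,\bar S]$ satisfies $\mu(S_e)K(\lambda)=1$. This equilibrium has productivity $\lambda(S_{in}-S_e)\ge J$. ◁

**Proof of Theorem 3:** We use a second-variation test of the kind introduced in [8]. Each $S\in(0,S_{in})$ has a unique equilibrium rate $\lambda=\lambda(S)$, and

$$\lambda e^{\lambda\tau}\le\mu(S)\le\lambda e^{\lambda(\tau+1)}.$$

As $\tau\to+\infty$, it follows that $\tau\lambda(S)/\ln\tau\to1$ for each $S$, and that $\sup_S\tau\lambda(S)/\ln\tau\to1$. A best equilibrium $(S_e,\lambda)$ exists by continuity, and it therefore satisfies $S_e\to0$ and $\lambda\tau\sim\ln\tau$.

For large $\tau$ the function $\Psi(p)=S_{in}-\mu^{-1}(1/p)$ is $C^2$ near $K_0=K(\lambda)$, where $\mu$ is inverted near $0$. Moreover

$$\Psi'(K_0)>0,\qquad-\frac{K_0\Psi''(K_0)}{2\Psi'(K_0)}=1-\frac{\mu(S_e)\mu''(S_e)}{2\mu'(S_e)^2}\to1.$$

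For $\omega>0$ and small $\epsilon>0$, put

$$W=e^{\lambda t}(1+\epsilon\cos\omega t),\qquad p(t)=\frac{1}{\dot W(t)}\int_0^{+\infty}k(a)\dot W(t-a)\,da,\qquad w=\Psi(p).$$

By Remark 1 this defines a periodic solution with $D=\lambda+O(\epsilon)$. Setting $\zeta=(1+i\omega/\lambda)(1-K(\lambda+i\omega)/K_0)$, we find

$$\frac{\dot W}{W}(p-K_0)=-\frac{\epsilon\lambda K_0\operatorname{Re}(\zeta e^{i\omega t})}{1+\epsilon\cos\omega t}.$$

The mean of $\dot W/W$ is $\lambda$. Hence (2.5) and Taylor's formula give

$$J=J_{eq}+\frac{\epsilon^2\lambda K_0}{2}\Big(\Psi'(K_0)\operatorname{Re}\zeta+\frac{K_0}{2}\Psi''(K_0)|\zeta|^2\Big)+o(\epsilon^2).$$

It suffices to choose $\omega$ so that $\operatorname{Re}(1/\zeta)\to+\infty$. Let $x\in(0,\pi/2)$ solve $\lambda\tau\sin x=2\pi-x$, and take $\omega=(2\pi-x)/\tau$. Since $sK(s)=\int_\tau^{\tau+1}e^{-sa}da$,

$$\zeta=1+\frac{i\omega}{\lambda}-e^{-i\omega\tau}+O(1/\tau)=1-\cos x+O(1/\tau)=(1+o(1))\frac{2\pi^2}{(\ln\tau)^2}.$$

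This has the required property. ◁

**Proof of Theorem 1:** Let $S^*\in(0,S_{in})$ maximize $\mu_0(S)(S_{in}-S)$. After changing the units of time and concentration, we may assume that $\mu_0(S^*)=1$ and $S_{in}-S^*=1$.

Take $n$ from Theorem 4. For small $\delta$, take $\mu$ from Lemma 2 and $\alpha$ from Theorem 4(b), and set

$$k(a)=1-\delta^2\sum_{j=1}^3\Big(2\cos\omega_ja+\Big(\omega_j-\frac1{\omega_j}\Big)\sin\omega_ja\Big),\qquad J^*=1+\delta^4\ell^*.$$

From now on, the constants in $O(\cdot)$ are independent of $\delta$, of $\alpha$ and of the solution. The word "bounded" refers to bounds that may depend on $\delta$ and on the initial state, but not on $T$ or $D$. We have $\|k-1\|_\infty=O(\delta^2)$, so for small $\delta$ the kernel is as close to $1$ as required, $k\ge1/2$, and $J^*>0$.

*Step 1: Exact reduction.* For any solution, put

$$N=\|f[t]\|_1e^{\int_0^tD},\qquad\rho=\frac{f(t,0)}{\|f[t]\|_1}=\frac{\dot N}{N},\qquad x_j=\frac{1}{\|f[t]\|_1}\int_0^{+\infty}e^{i\omega_ja}f(t,a)\,da.$$

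Since $W-N$ is constant, $W/N$ moves monotonically towards $1$. Thus $\int_0^{+\infty}|\dot W/W-\rho|\,dt\le|\ln(W(0)/N(0))|$, and (2.5) gives

$$P_T=\int_0^T\rho w\,dt+\text{bounded}.\tag{4.12}$$

The moment equations [12, Remark 1] give $\dot x_j=i\omega_jx_j+\rho(1-x_j)$. Define $\nu$ and $\xi$ by

$$\rho=1+\delta\nu,\qquad1-\delta\xi_j=(1+i/\omega_j)(1-x_j).$$

Direct substitution shows that $(\xi,\nu)$ satisfies (4.2), although possibly $|\nu|>M$ or $\xi\notin Q$. It also shows that (2.2) becomes

$$\rho=m(w)Z(\xi).\tag{4.13}$$

By (4.2), $(1-i\Omega)\xi=\nu\mathbf 1-\delta\nu\xi-\dot\xi$. Hence $Z=1-3\delta^2\rho+\delta^4\nu\sigma(\xi)+\delta^3\sigma(\dot\xi)$. By (4.13), $\rho w=3\delta^2\rho+Z(1-U(w))$. Together these give

$$\rho w=1+\delta^4L+\delta^3\sigma(\dot\xi),\qquad L:=\nu\sigma(\xi)-\delta^{-4}Z(\xi)U(w).\tag{4.14}$$

Since $|x_j|\le1$, we have $|1-\delta\xi_j|\le3$. On the convex set $\{\max_j|\delta\xi_j|\le4\}$ we have $Z=1+O(\delta^2)$ and $\nabla Z=O(\delta^3)$. For $|\nu|\le M$, formula (4.3) defines $\ell$ on this whole set, with $\nabla_\xi\ell=O(1)$ and $\ell=O(1/\delta)$. By (4.13), the argument of $V$ in (4.3) equals $v(w)$, and $\nu=v(w)+O(\delta)$.

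Finally, let $(\hat\xi,\hat\nu)$ be any trajectory of the auxiliary problem, and put $e=\xi-\hat\xi$. Then $\dot e_j=(i\omega_j-1-\delta\hat\nu)e_j+(\nu-\hat\nu)(1-\delta\xi_j)$, so

$$\frac{d}{dt}|e|\le-\frac12|e|+6|\nu-\hat\nu|.\tag{4.15}$$

*Step 2: The upper bound in (a).* Let $\hat\nu$ be the projection of $\nu$ onto $[-M,M]$, and let $\hat\xi$ be the corresponding trajectory with $\hat\xi(0)=0$. Put $g=1+|\nu|$ when $w\notin I$, and $g=0$ when $w\in I$.

If $w\in I$, Lemma 2(i) gives $\hat\nu=\nu$ and $L\le\ell(\xi,\nu)$. If $w\notin I$, Lemma 2(iii) gives

$$L-\ell(\xi,\hat\nu)\le\big(O(\delta^{-1})-\tfrac c4\delta^{-3}\big)g\le-\delta^{-2}g.$$

In both cases $L\le\ell(\hat\xi,\hat\nu)+O(|e|)-\delta^{-2}g$ and $|\nu-\hat\nu|\le g$. By (4.15), $\int_0^T|e|\,dt\le2|e(0)|+12\int_0^Tg\,dt$. For small $\delta$, equations (4.12) and (4.14) now yield

$$P_T\le J^*T-\delta^4\Gamma(T)+\text{bounded},\tag{4.16}$$

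where

$$\Gamma(T)=h(0)-h(\hat\xi(T))+\int_0^T\big(\ell^*-\ell(\hat\xi,\hat\nu)\big)dt+\int_0^Tg\,dt.$$

By (4.4), $\Gamma$ is non-decreasing, and $\Gamma(0)=0$. This proves the upper bound.

*Step 3: Attainment in (a).* Let $(\xi^\circ,\nu^\circ)$ be the trajectory of Theorem 4(a). By Lemma 2(ii) there is $w^\circ(t)\in I$ with $m(w^\circ)Z(\xi^\circ)=1+\delta\nu^\circ$, and for this triple $L=\ell(\xi^\circ,\nu^\circ)$. By Lemma 2(i), $\dot w^\circ=O(\delta)$.

Given any initial state, we prescribe $w$ as follows.

* Keep $w$ constant until $N/W\ge1/2$. This happens because $\rho\ge m(w)/2$. From then on, $\dot W/W\ge m(w)/4$.
* Move $w$ to $1$ so slowly that $|\dot w|/w<m(w)/4$.
* Pass linearly to $w^\circ(0)$ in one time unit, and then follow $w^\circ$.

The input (2.6) is positive and bounded, so Remark 1 applies. In the last stage, after a shift of time, (4.13) gives $|\nu-\nu^\circ|=O(\delta^2)|\xi-\xi^\circ|$. By (4.15), $\xi-\xi^\circ$ decays exponentially. Equality in (4.4), together with (4.12) and (4.14), shows that $P_T-J^*T$ is bounded.

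*Step 4: Proof of (c).* Let $\nu=\nu^\circ$ on $[0,T]$, return linearly to $\nu^\circ(0)$ on $[T,T+1]$, and extend periodically. By (4.5) there is a periodic trajectory $\xi$ with this control, and $|\xi-\xi^\circ|=O(e^{-t/2})$ on $[0,T]$. Its mean payoff therefore tends to $\ell^*$ as $T\to+\infty$.

Define $w$ from $(\xi,\nu)$ by Lemma 2(ii), as in Step 3, and let $W=\exp\int_0^t(1+\delta\nu)$. The variables of Step 1 for $f(t,a)=w(t)\dot W(t-a)/W(t)$ form a periodic solution of (4.2) with control $\nu$, so they equal $\xi$. Thus (4.13) holds, which is (2.2), and (2.6) equals $1+O(\delta)$. By Remark 1 we obtain a periodic solution, and by (4.14) its productivity tends to $J^*$.

*Step 5: Proof of (b).* Suppose that $D$ has period $p$ and that some solution has $J=J^*$. Then $W\to+\infty$, so $N/W\to1$. By (4.16), $\liminf\Gamma(T)/T=0$. Hence, for every integer $l\ge1$, there is a multiple $t_l\ge l$ of $p$ with

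$$\Gamma(t_l+l)-\Gamma(t_l-l)\le1/l.$$

The functions $w,\xi,\hat\xi$ are bounded and Lipschitz. A subsequence of their translates by $t_l$ converges locally uniformly on $\mathbb R$, and by (4.13) so do the translates of $\nu$. We keep the same letters for the limits.

Since the integrals of $g$ over these windows tend to zero, the limit has $w(t)\in I$ for all $t$. Hence $\hat\nu=\nu$, and (4.15) with boundedness on $\mathbb R$ gives $\hat\xi=\xi$. Since the increments of $\Gamma$ tend to zero, $(\xi,\nu)$ is an optimal trajectory on $\mathbb R$. It also satisfies (4.13) and $\dot w=(\rho-D)w$.

The translate $(\tilde w,\tilde\xi)$ of this limit by $p$ satisfies the same equations with the same input. Put $u=\ln(w/\tilde w)$ and $\Delta Z=Z(\xi)-Z(\tilde\xi)$. Lemma 2(i) gives

$$\dot u=\rho-\tilde\rho=-\vartheta(t)u+m(\tilde w)\Delta Z,\qquad\tfrac14\le\vartheta(t)\le4.$$

All these functions are bounded on $\mathbb R$. Therefore $\|u\|_\infty$ and $\|\rho-\tilde\rho\|_\infty$ are $O(\|\Delta Z\|_\infty)$, which is $O(\delta^3)\|\xi-\tilde\xi\|_\infty$. By (4.15),

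$$\|\xi-\tilde\xi\|_\infty\le12\,\delta^{-1}\|\rho-\tilde\rho\|_\infty=O(\delta^2)\|\xi-\tilde\xi\|_\infty.$$

For small $\delta$ this forces $\xi=\tilde\xi$ and $\rho=\tilde\rho$. So $(\xi,\nu)$ is a periodic optimal trajectory, contrary to the choice of $\alpha$. ◁

## 5. Conclusions

For the age-structured chemostat, a search among equilibria and periodic solutions can approach the long-run optimum without ever reaching it. This occurs with constant yield and no mortality, arbitrarily close to every classical chemostat.

Theorem 1 perturbs the growth function in $C^1$, and in general not in $C^2$. It remains open whether the same conclusion can hold for exact Monod kinetics. It is also open whether the parameters without a periodic optimum have positive measure.

## Appendix

**Proof of Lemma 1:** Let $\epsilon_0=10^{-5}$ and

$$G(s)=s^2/2+\epsilon_0(5s^3-s^4)\qquad\text{for }|s|\le25.$$

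Extend $G$ smoothly so that $1/20\le G''\le1-2\epsilon_0$ for $|s|\ge25$ and $G''=1/20$ for large $|s|$. Then $G''\ge1/20$ everywhere, and $|G'(s)|\le|s|/20+\text{const}$. The bound on $G'$ thus holds for every large $M$.

We have $G(s)-s^2/2\le\epsilon_0(100-s^2)$ for all $s$. For $|s|\le25$ this is the inequality $5s^3-s^4+s^2\le100$. For $|s|\ge25$, the function $G(s)-s^2/2+\epsilon_0s^2$ is concave, and at $s=\pm25$ it is negative and decreases outwards.

Since $\operatorname{avg}\sigma(R_\varphi z)^2=|z|^2/2$, it follows that $\Phi(z)\le0$ for $|z|^2\ge200$.

For $|z|^2\le200$ we have $|\sigma(R_\varphi z)|<25$. Put $a_j=|z_j|$, $b=(a_1a_2a_3)^{1/3}$ and $\Theta=\arg(z_1z_2\bar z_3)$. Expanding in exponentials gives

$$\operatorname{avg}\sigma(R_\varphi z)^3=\tfrac32b^3\cos\Theta,\qquad\operatorname{avg}\sigma(R_\varphi z)^4=\tfrac38\sum_ja_j^4+\tfrac32\sum_{i<j}a_i^2a_j^2.$$

Therefore

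$$\begin{aligned}\frac{15}{8}-\frac{\Phi(z)}{\epsilon_0}={}&\frac{15}{8}(b-1)^2(3b^2+2b+1)+\frac{15}{2}b^3(1-\cos\Theta)\\&+\frac38\Big(\sum_ja_j^4-3b^4\Big)+\frac32\Big(\sum_{i<j}a_i^2a_j^2-3b^4\Big).\end{aligned}$$

All four terms are non-negative, the last two by the inequality of arithmetic and geometric means. They vanish together exactly when $a_1=a_2=a_3=1$ and $\Theta=0$, that is, on $\mathbb T$.

Near $\mathbb T$, the quantities $b-1$, $\Theta$, $\ln(a_1/b)$ and $\ln(a_2/b)$ are transversal coordinates. The sum of the first three terms has a positive definite quadratic part in these coordinates. This proves the statement about the Hessian. ◁

**Proof of Lemma 2:** Let $m_0(w)=\mu_0(S_{in}-w)$. The maximum at $w=1$ is interior, so $m_0(1)=1$ and $m_0'(1)=-1$. For $|u-1|\le2M\delta$, define

$$w_c(u)=3\delta^2+\frac{1-\delta^4V((u-1)/\delta)}{u}.$$

This function differs from $1/u$ by $O(\delta^2)$ in $C^1$. It is decreasing, and its inverse $m_c$ is defined for $|w-1|\le M\delta$. On that interval $m_c-m_0=o(\delta)$ and $m_c'-m_0'=o(1)$.

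Put $M_1=M/2+3$, so that $M_1\le M-2$. Choose smooth functions $\chi,\psi\ge0$ such that:

* $\chi=1$ on $[-M_1,M_1]$, and $\chi$ is supported in $(-M,M)$;
* $|\psi'|\le1$, $\psi(s)=0$ for $|s|\le M_1-1$, and $\psi(s)\ge|s|/(2M_1)$ for $|s|\ge M_1$.

With $s=(1-w)/\delta$ and a small constant $\epsilon_1>0$, define

$$m(w)=m_0(w)\big(1-\epsilon_1\delta\psi(s)\big)+\chi(s)\big(m_c(w)-m_0(w)\big),\qquad I=\{w:|s|\le M_1\}.$$

Since $\delta\psi(s)\le|w-1|$, we have $\|m-m_0\|_{C^1}=O(\epsilon_1)+o(1)$. Fix $\epsilon_1$ small and then take $\delta$ small. The function $\mu(S)=m(S_{in}-S)$ is within $\varepsilon$ of $\mu_0$, vanishes only at $S=0$, and extends to an admissible function.

On $I$ we have $m=m_c-\epsilon_1\delta\psi m_0\le m_c$. Hence $m'=-1+O(\epsilon_1+\delta)$ and $v=s+O(\epsilon_1+\delta)$. As $w_c$ is decreasing, $w\le w_c(m(w))$, which is the inequality $U\ge\delta^4V(v)$. This proves (i).

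For $|s|\le M/2+2$ we have $m=m_c$. There $U=\delta^4V(v)$ and $v=s+O(\delta)$, which proves (ii).

Outside $I$, the inequality $wm_0(w)\le1$ gives

$$U\ge1-wm\ge\epsilon_1\delta\psi(s)-o(\delta)\ge\frac{\epsilon_1\delta|s|}{4M_1}.$$

There we also have $1+|v|=O(|s|)$, because $|s|\ge1$, $m(1)=1+O(\delta^2)$, and $m$ is Lipschitz uniformly in $\delta$. This proves (iii). ◁
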